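# DISTRIBUTED INFERENCE AT A UNIFORM RATE OVER ALL NETWORKS AND NOISE PROFILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a fixed network, diffusion with the optimal Perron vector eventually matches the centralized algorithm that weighs the nodes by their inverse noise variances. We ask whether this can happen at a rate that does not depend on the network. We construct a schedule of combination weights that keeps every node within mean-square distance $O(i^{-5/3})$ of the centralized iterate at every iteration $i$. The constant is independent of the number of nodes $N$, the topology, and the ratios between the noise variances. The exponent $5/3$ is optimal. For equal variances, the best transient time that can be guaranteed on all connected networks is $\Theta(N^{3/2})$. Constant weights need order $N^2$ iterations in the worst case, and so do time-varying weights that preserve the optimal Perron vector.

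***Index Terms***— diffusion adaptation, Kullback-Leibler divergence, combination weights, Perron vector, transient time.

## 1. INTRODUCTION AND RELATED WORK

When the nodes of a network fit a common likelihood model, some may have much noisier gradients than others. Towfic, Chen, and Sayed [1, 2] showed that the asymptotic Kullback-Leibler (KL) divergence of the diffusion strategy depends on the combination matrix only through its Perron vector. They found the best such vector, which is an inverse-variance weighting, and realized it with the Hastings rule. For equal variances, the best matrices are doubly-stochastic and the KL divergence is of order $1/(Ni)$.

These statements hold the network fixed while $i\to\infty$, and they are not uniform over networks. On a star with more nodes than iterations, doubly-stochastic weights leave some node with a KL divergence of order $1/i$, as if it did not cooperate. The leaves could rely more on the hub, but the hub adds its own noise to everything that it relays.

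In this work, we determine how closely diffusion can follow the optimally weighted centralized algorithm on all networks and noise profiles at once. The algorithm is unchanged, except that its weights follow a predetermined schedule. The answer is a mean-square distance of order $i^{-5/3}$. The star explains the exponent. If each leaf gives weight $1/m$ to the hub, it accumulates its own noise for about $m$ iterations. The hub's noise then enters with squared weight $1/m^2$ at each of the $i$ iterations. The total $m+i/m^2$ is smallest when $m$ is of order $i^{1/3}$, and it is multiplied by a squared step-size of order $i^{-2}$. Our main task is to show that no graph and no noise profile is worse, even by a logarithmic factor.

Most finite-time analyses of diffusion are phrased in terms of a spectral gap [3, 4]. Finer measures of accumulated noise appear in [5, 6]. The sharpest general bound that we know is in [7], for a constant symmetric matrix with non-unit eigenvalues $\lambda_n$. Its network term is of order $(Ni^2)^{-1}\sum_n\lambda_n^2/(1-\lambda_n^2)$, which yields a transient time of order $N^2$ on a ring. Theorem 2 below shows that no analysis of constant matrices can improve on $N^2$ for all graphs. Methods that keep separate relay messages, such as [8], are different algorithms and are not covered by our lower bounds.

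The closest design idea is due to Olesker-Taylor and Zanetti [9]. They bypass bottlenecks by perturbing the stationary distribution of a Markov chain, and they also give a time-varying chain that mixes exactly in twice the diameter. Their objective is mixing time, whereas here concentrated mass is costly at every intermediate step. We also borrow perfect shuffling by lazy adjacent swaps [10], heavy-path decompositions [11], and the classical link between return probabilities and effective resistance [12].

**Notation.** Boldface marks random quantities, and $e_k$ is the $k$-th basis vector. The positive constants $C$ and $c$ may change from line to line. They depend only on the parameters $\mu,\lambda,\Lambda,\alpha$ below, and they are absolute in Lemma 1 and Section 4.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

Let $J(w)$ be the expected negative log-likelihood shared by the nodes, including any regularizer, and let $w^o$ be its minimizer. The regularized KL divergence of [1] is
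$$D(w)\triangleq J(w)-J(w^o).$$
We call $A=[a_{\ell k}]$ *admissible* if it is nonnegative, its columns sum to one, its diagonal is positive, and $a_{\ell k}=0$ for distinct non-adjacent nodes. A *schedule* is a deterministic sequence of admissible matrices $A_i=[a_{\ell k}(i)]$.

**Algorithm 1 (Diffusion with scheduled weights).** Starting from a deterministic $w_{k,0}$, node $k$ computes, for $i\ge1$,
$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\frac\mu i\big[\nabla J(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}(\boldsymbol w_{k,i-1})\big],\qquad \boldsymbol w_{k,i}=\sum_\ell a_{\ell k}(i)\boldsymbol\psi_{\ell,i}.\tag{1}$$

Here $\boldsymbol v_{k,i}(\cdot)$ is the gradient noise. Let $\mathcal H_i$ be its history, over all nodes, up to time $i$.

**Assumption 1.** *For every $\mathcal H_{i-1}$-measurable $\boldsymbol w$,*
$$\mathbb E\{\boldsymbol v_{k,i}(\boldsymbol w)\mid\mathcal H_{i-1}\}=0,\qquad \mathbb E\{\|\boldsymbol v_{k,i}(\boldsymbol w)-\boldsymbol v_{k,i}(w^o)\|^2\mid\mathcal H_{i-1}\}\le\alpha\|\boldsymbol w-w^o\|^2.$$
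*The vectors $\boldsymbol v_{k,i}(w^o)$ are uncorrelated across nodes, and $\mathbb E\|\boldsymbol v_{k,i}(w^o)\|^2\le\sigma_k^2$ for some $\sigma_k>0$.* ■

**Assumption 2.** *$J$ is twice continuously differentiable, $0<\lambda I\le\nabla^2J\le\Lambda I$, and $\lambda\mu\ge1$.* ■

**Assumption 3.** *The graph is undirected and connected.* ■

**Example 1 (Gaussian mean).** Each node observes independent $\mathcal N(w^o,1)$ samples, $\mu\ge 1$, and all iterates start at $w^o$. Then $D(w)=\frac12(w-w^o)^2$, and the gradient noises are independent standard Gaussians. ■

Our benchmark is the weighted centralized algorithm, run on the same data:
$$\boldsymbol w^c_i=\boldsymbol w^c_{i-1}-\frac\mu i\sum_kp_k\big[\nabla J(\boldsymbol w^c_{i-1})+\boldsymbol v_{k,i}(\boldsymbol w^c_{i-1})\big],\qquad p_k\triangleq\frac{\sigma_k^{-2}}{\sum_\ell\sigma_\ell^{-2}}.\tag{2}$$
When the noise covariances are constant in time, we may take $\sigma_k^2=2L_{kk}/\mu$, with $L$ from [1, Eq. (23)]. This number lies between the noise variance and twice that variance, and it makes $p$ exactly the optimal Perron vector of [1, Eq. (24)].

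Let $\sigma_{\max}=\max_k\sigma_k$. Let $\zeta$ be $\sigma_{\max}^2$ plus the largest squared initial error in (1) and (2).

## 3. UNIFORM BEHAVIOR OF THE KL DIVERGENCE

**Theorem 1 (Uniform tracking).** *Under Assumptions 1–3, there is a schedule, depending only on the graph and on $\{\sigma_k\}$, such that for every node $k$ and every $i\ge1$,*
$$\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w^c_i\|^2\le C\zeta\, i^{-5/3}.\tag{3}$$
*Consequently,*
$$\Big|\sqrt{\mathbb ED(\boldsymbol w_{k,i})}-\sqrt{\mathbb ED(\boldsymbol w^c_i)}\Big|\le C\sqrt\zeta\,i^{-5/6},\qquad \mathbb ED(\boldsymbol w_{k,i})\le\frac{C}{i\sum_\ell\sigma_\ell^{-2}}+\frac{C\zeta}{i^{5/3}}.\tag{4}$$

The first bound in (4) shows that the schedule retains the asymptotic constant of (2). For equal variances, the second shows that $O(1/(N\epsilon)+\epsilon^{-3/5})$ iterations give every node an expected KL divergence of at most $\epsilon$, on any connected graph.

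To state the property that we need from the schedule, define
$$\pi_k\triangleq\frac{\sigma_{\max}^2}{\sigma_k^2}\ge1,\qquad\|x\|_\pi^2\triangleq\sum_k\frac{x_k^2}{\pi_k},\qquad\nu^{k,i}_j\triangleq A_jA_{j+1}\cdots A_ie_k.$$
The probability vector $\nu_j^{k,i}$ lists the weights that node $k$, at time $i$, gives to the noises of time $j$.

**Lemma 1.** *There is a schedule with $\sum_{j=1}^i\|\nu^{k,i}_j-p\|_\pi^2\le Ci^{1/3}$ for all $k$ and $i$.*

This lemma is proved in Section 4.

*Proof of Theorem 1.* Let $\varepsilon_i=\max_k\mathbb E\|\boldsymbol w_{k,i}-w^o\|^2$. The assumptions and convexity of the squared norm give
$$\varepsilon_i\le(1-2/i+C/i^2)\,\varepsilon_{i-1}+2\mu^2\sigma_{\max}^2/i^2.$$
The centralized error obeys the same recursion, with $\sum_kp_k^2\sigma_k^2=1/\sum_k\sigma_k^{-2}$ in place of $\sigma_{\max}^2$. The product of the factors from $j+1$ to $i$ is at most $C(j+1)^2/(i+1)^2$. Hence
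$$\varepsilon_i\le\frac{C\zeta}{i+1},\qquad\mathbb E\|\boldsymbol w_i^c-w^o\|^2\le\frac{C}{(i+1)\sum_k\sigma_k^{-2}}+\frac{C\|w_0^c-w^o\|^2}{(i+1)^2}.\tag{5}$$

Put $\boldsymbol\delta_{k,i}=\boldsymbol w_{k,i}-\boldsymbol w_i^c$. The mean-value theorem provides symmetric matrices $\lambda I\le\boldsymbol H_{\ell,i}\le\Lambda I$ such that
$$\boldsymbol\delta_{k,i}=\sum_\ell a_{\ell k}(i)\Big[\Big(I-\frac\mu i\boldsymbol H_{\ell,i}\Big)\boldsymbol\delta_{\ell,i-1}-\frac\mu i\boldsymbol\xi_{\ell,i}\Big],$$
where $\boldsymbol\xi_{\ell,i}=\boldsymbol v_{\ell,i}(\boldsymbol w_{\ell,i-1})-\sum_np_n\boldsymbol v_{n,i}(\boldsymbol w^c_{i-1})$. Let $\boldsymbol\eta_{k,i}$ solve this recursion from zero, with $I/\mu$ replacing $\boldsymbol H_{\ell,i}$. Then
$$\boldsymbol\eta_{k,i}=-\frac\mu i\sum_{j=1}^i\sum_\ell\nu^{k,i}_j(\ell)\,\boldsymbol\xi_{\ell,j}.$$
The inner sums are martingale differences. The $j$-th equals $\sum_\ell(\nu_j^{k,i}(\ell)-p_\ell)\boldsymbol v_{\ell,j}(w^o)$ plus a remainder, whose second moment is at most $C\zeta/j$ by Assumption 1, convexity, and (5). Lemma 1 therefore gives
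$$\mathbb E\|\boldsymbol\eta_{k,i}\|^2\le\frac C{i^2}\sum_{j=1}^i\Big(\sigma_{\max}^2\|\nu_j^{k,i}-p\|_\pi^2+\frac\zeta j\Big)\le C\zeta i^{-5/3}.$$

The difference $\boldsymbol\delta-\boldsymbol\eta$ obeys the recursion for $\boldsymbol\delta$ with $\mu\boldsymbol\xi_{\ell,i}$ replaced by $(\mu\boldsymbol H_{\ell,i}-I)\boldsymbol\eta_{\ell,i-1}$. Let $r_i$ be its largest root-mean-square norm over the nodes. For $i\le\mu\Lambda$, we have $r_i\le C\sqrt\zeta$. For larger $i$, we have $\|I-\mu\boldsymbol H_{\ell,i}/i\|\le1-1/i$, so
$$ir_i\le(i-1)r_{i-1}+C\sqrt\zeta\,i^{-5/6}.$$
Summing yields $r_i\le C\sqrt\zeta\,i^{-5/6}$, which proves (3).

Finally, $\|\nabla J\|^2\le2\Lambda D$, so $\sqrt D$ is $\sqrt{\Lambda/2}$-Lipschitz. Thus (4) follows from (3) and (5). ■

## 4. CONSTRUCTION OF THE COMBINATION WEIGHTS

In this section, norms, inner products, and adjoints refer to $\|\cdot\|_\pi$. We view an admissible matrix as a *step* that moves the fraction $a_{\ell k}$ of the mass at $k$ to $\ell$. The *cost* of a step is $\|\nu-p\|^2$, where $\nu$ is the resulting probability vector. With $W=\sum_k\pi_k$, we have $p=\pi/W$ and
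$$\|\nu-p\|^2=\|\nu\|^2-1/W\le1.\tag{6}$$

**Lemma 2.** *For every integer $m\ge1$, there are steps $B_1,B_2,\ldots$ such that any $m^3$ consecutive ones, applied to any probability vector, have total cost at most $Cm$.*

To deduce Lemma 1, set $A_i=B_{8^q-i}$ for $8^{q-1}\le i<8^q$, using the sequence for $m=2^q$. The sum in Lemma 1 is then at most $C(2+4+\cdots+2^q)\le Ci^{1/3}$. It remains to prove Lemma 2.

### 4.1. Reduction to a tree with light branches

Root a spanning tree, and let the weight of a set of nodes be the sum of its $\pi_k$. A *branch* is a component left after deleting the root.

If $W>m^2$, repeatedly detach a minimal descendant subtree of weight at least $m^2$. Any remainder has weight below $m^2$ and is adjacent to the root of the last detached subtree. Attach it there as another branch. The resulting clusters have weight at least $m^2$, and their branches have weight below $m^2$.

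We run the clusters separately. By convexity, it suffices to consider mass starting at one node. By (6), its cost per step exceeds the cost measured within its own cluster by at most $m^{-2}$. This adds at most $m$ over $m^3$ steps.

We may therefore assume that the network is a rooted tree whose branches have weight at most $U\triangleq\min\{W,m^2\}$. Set $\tau\triangleq\lceil m^3/U\rceil$, so that
$$m\le\tau\le m^3,\qquad m^3/U\le\tau\le2m^3/U.\tag{7}$$
Each non-root node with children marks the edge to one child of largest subtree weight. The marked edges partition the non-root nodes into *heavy paths*. On any route down from the root, the subtree below the $j$-th unmarked edge has weight at most $2^{1-j}U$.

### 4.2. Pooling operations

For a left-stochastic $V$, the Cauchy–Schwarz inequality gives
$$V\pi\le\beta\pi\ \text{ entrywise}\quad\Longrightarrow\quad\|Vx\|^2\le\beta\|x\|^2.\tag{8}$$
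Call a left-stochastic $Q$ *balanced* if it is self-adjoint and positive semidefinite. Then $Q\pi=\pi$, and $Q\le I$ by (8). Writing $z_k=\pi_kf_k$, define its energy by
$$\mathcal E_Q(f)\triangleq\langle z,(I-Q)z\rangle=\tfrac12\sum_{k,\ell}Q_{\ell k}\pi_k(f_k-f_\ell)^2.$$

If $Q_1,\ldots,Q_n$ are balanced, so is their *palindrome* $Q=Q_1\cdots Q_nQ_n\cdots Q_1$, and
$$\sum_j\mathcal E_{Q_j}\le n^2\mathcal E_Q.\tag{9}$$
To verify this, let $z^{(0)}=z$, $z^{(j)}=Q_jz^{(j-1)}$, and $\Delta_j=\|z^{(j-1)}\|^2-\|z^{(j)}\|^2$. Then $\sum_j\Delta_j=\mathcal E_Q(f)$. Since $(I-Q_j)^2\le I-Q_j\le I-Q_j^2$,
$$\|(I-Q_j)^{1/2}z\|\le\sqrt{\Delta_j}+\|z-z^{(j-1)}\|\le\sum_{t\le j}\sqrt{\Delta_t},$$
and (9) follows.

**Exact averaging.** A path of $b$ nodes can be averaged exactly in at most $2b$ doubly-stochastic steps. We use an insertion shuffle (cf. [10]). Let $S_j$ exchange the fraction $j/(j+1)$ of the contents of nodes $j$ and $j+1$. If the first $r-1$ entries are equal, then $S_{r-1}$ places the mean of the first $r$ entries at node $r$. By induction, the sweep $S_{r-1},\ldots,S_1$ makes these $r$ entries equal.

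Perform the sweeps $r=2,\ldots,b$, applying $S_j$ of sweep $r$ at time $2r-j-2$. Simultaneous exchanges are disjoint, and overlapping exchanges retain their order.

**Pooling.** A *pooling* with core $Z$, which is a path or a single node, has three parts.

1. Apply steps that move mass only into or within $Z$. Their product $V$ must carry $\pi$ to a vector $\pi'$ that is constant on $Z$.
2. Apply the exact average $\Pi$ over $Z$.
3. Apply the reversals of the steps of part 1, in reverse order. If a step $B$ carried the current image $\rho$ of $\pi$ to $\rho'$, its reversal is $\operatorname{diag}(\rho)B^{\mathsf T}\operatorname{diag}(\rho')^{-1}$. This matrix is admissible and carries $\rho'$ to $\rho$.

The overall product is $Q=\operatorname{diag}(\pi)V^{\mathsf T}\operatorname{diag}(\pi')^{-1}\Pi V$. It is balanced, because $\operatorname{diag}(\pi')^{-1}\Pi$ is a symmetric positive semidefinite matrix.

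Node $k$ contributes to the core the amount $g_k=\pi_k$ if $k\in Z$, and $g_k=\pi_k-\pi_k'$ otherwise. With $G=\sum_kg_k$, every entry of $\operatorname{diag}(\pi')^{-1}\Pi$ on $Z\times Z$ equals $1/G$. Hence $Q_{\ell k}\pi_k\ge g_kg_\ell/G$, and
$$\mathcal E_Q(f)\ge\min_{a\in\mathbb R}\sum_kg_k(f_k-a)^2.\tag{10}$$
A pooling preserves $p$ as a whole, although its individual steps need not.

### 4.3. Local rounds

Let node $k$ have a nonempty set of children $\mathcal C_k$, and put $d_k=\sum_{\ell\in\mathcal C_k}\pi_\ell$. Consider the two-step pooling with core $\{k\}$ in which each child sends the fraction
$$\theta_k=\frac1{2m}\max\Big\{1,\sqrt{U/d_k}\Big\}\le\frac12\tag{11}$$
of its mass to $k$. Let $Q_1$ perform these poolings simultaneously for all parents of even depth, and $Q_2$ for all parents of odd depth. In each case the poolings involve disjoint sets of nodes.

Let $Q_3$ be the single step in which each node $k$ sends the fraction $1/(4\pi_k)$ along each incident marked edge. It is self-adjoint with diagonal at least $1/2$, so it is balanced. Its energy is $\frac14\sum(f_k-f_\ell)^2$, summed over the marked edges.

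A *round* is the palindrome $K$ of $Q_1,Q_2,Q_3$. It takes ten steps.

Let $V$ be the first step of $Q_1$ or $Q_2$, and let $\nu=p+x$ be a probability vector. Using $\nu(\mathcal C_k)^2\le d_k\sum_{\ell\in\mathcal C_k}\nu_\ell^2/\pi_\ell$ and (6), we find
$$\|V\nu-\nu\|^2\le2\sum_k\theta_k^2\,\nu(\mathcal C_k)^2\le\frac{1+U\|\nu\|^2}{2m^2}\le\tfrac12\|x\|^2+m^{-2}.$$
Balanced matrices do not increase $\|x\|$. A round started at $p+x$ therefore satisfies
$$\text{cost}(K)\le C(\|x\|^2+m^{-2}).\tag{12}$$

### 4.4. Window operations

Rounds move mass too slowly along long heavy paths, so we also pool over overlapping windows. Lay each heavy path out on an interval $[0,\omega]$, giving node $k$ a subinterval of length $\min\{\pi_k,3m\}$. A function $f$ on the path becomes a step function on $[0,\omega]$. The windows are
$$\mathcal I_j=[jm,(j+2)m]\cap[0,\omega],\qquad 0\le j\le\max\{0,\lceil\omega/m\rceil-2\}.$$
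Consecutive windows overlap in length $m$.

Fix a window, and let $\gamma_k$ be the length of its intersection with node $k$. Its nodes are those with $\gamma_k>0$. We construct a pooling on these nodes with
$$g_k\ge\gamma_k/2,\qquad\sum_t\beta_t\le28m,\tag{13}$$
where $\beta_t\ge1$ is the largest entrywise ratio between the image of $\pi$ after $t$ steps and $\pi$ itself.

A window with one node needs no steps. With two nodes, take the heavier one as the core, and let the other, $k$, send the fraction $\gamma_k/(2\pi_k)$. This pooling has two steps, with $\beta_t\le3/2$.

Otherwise, let the core consist of the $b$ interior nodes. They satisfy $\gamma_k=\pi_k$, because the window is shorter than $3m$. Each end node contributes $g_k=\gamma_k/2$. Thus $G\le2m$, and $\pi'$ equals $u=G/b\ge1$ on the core.

We move along $\pi(s)=(1-s)\pi+s\pi'$ from $s=0$ to $s=1$. Increasing $s$ by $\Delta$ requires a net flow of at most $G\Delta$ across each edge, directed inward at the two end edges. The sending node $k$ realizes a flow by sending the fraction $\text{flow}/\pi_k(s)$ of its mass. Put $\beta(s)=1+s(u-1)$ and choose
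$$\Delta=\min\{1-s,\ \beta(s)/(4G)\}.$$
A core node holds at least $\beta(s)$ and sends at most $\beta(s)/2$. An end node always retains at least $\pi_k/2$. The steps are therefore admissible, and $\pi(s)\le\beta(s)\pi$.

At every visited value of $s$ except the last two, $\beta(s)=4G\Delta$. The sum of $\beta(s)$ over all visited values is thus at most $4G+2u\le6G$. The reversal contributes at most another $6G$, and the averaging at most $2bu=2G$. This proves (13).

Pad every window's pooling to $28m$ steps with identity steps, so that $\sum_t\beta_t\le56m$. Distinct windows whose indices agree modulo 5 share no node, since on the same path they are at least $3m$ apart. Run each of the five residue classes in parallel over all heavy paths, and let $E$ be the palindrome of the five resulting matrices. It takes $280m$ steps.

Apply (8) within each window, and then (6) and (7). For a start at $p+x$, this gives
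$$\text{cost}(E)\le Cm(\|x\|^2+1/W)\le C\tau(\|x\|^2+m^{-2}).\tag{14}$$
If $\bar f_{\mathcal I}$ denotes the mean of $f$ over a window, then (9), (10), and (13) give
$$\sum_{\mathcal I}\int_{\mathcal I}(f-\bar f_{\mathcal I})^2\le C\,\mathcal E_E(f).\tag{15}$$

### 4.5. The total cost

The sequence in Lemma 2 repeats the steps of
$$P\triangleq K^\tau EK^\tau.$$
Its analysis rests on the following resistance bound.

**Lemma 3.** *Let $\mathcal F=\mathcal E_K(f)+\mathcal E_E(f)/\tau$. Then $(\max f-\min f)^2\le Cm\mathcal F$.*

*Proof.* Follow the route from the root to any node. Let $(k,\ell)$ be its $j$-th unmarked edge, with $k$ the parent. For $j\ge2$, we have $d_k\le2^{2-j}U$. Hence (11) gives $1/\theta_k\le Cm2^{-j/2}$ for all $j\ge1$. By (9) and (10),
$$(f_k-f_\ell)^2\le C\mathcal F/\theta_k\le Cm2^{-j/2}\mathcal F.\tag{16}$$

The heavy path entered through this edge has length $\omega\le2^{1-j}U$. We claim that any two of its nodes $k,\ell$ satisfy
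$$(f_k-f_\ell)^2\le C\big(\min\{\omega,\sqrt\tau\}+\omega\tau/m^2\big)\mathcal F.\tag{17}$$
Points at distance at most $r\ge1$ are separated by at most $2r$ edges. By the energy of $Q_3$, their values differ by at most $C\sqrt{r\mathcal F}$. This proves (17) when $\omega\le\sqrt\tau$.

Suppose now that $\omega>r\triangleq\sqrt\tau$. Every window has length at least $r$. This is clear if $\omega\le2m$. If $\omega>2m$, then $U>2m$, so $r<m$ by (7), while every window is longer than $m$.

Any point $y$ of a window $\mathcal I$ lies in a subinterval of $\mathcal I$ of length $r$. By (15), that subinterval contains a point where $(f-\bar f_{\mathcal I})^2\le C\tau\mathcal F/r=Cr\mathcal F$. Hence $(f(y)-\bar f_{\mathcal I})^2\le Cr\mathcal F$.

For consecutive windows $\mathcal I,\mathcal I'$, integrating over their overlap gives
$$m(\bar f_{\mathcal I}-\bar f_{\mathcal I'})^2\le2\int_{\mathcal I}(f-\bar f_{\mathcal I})^2+2\int_{\mathcal I'}(f-\bar f_{\mathcal I'})^2.$$
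There are at most $\omega/m$ consecutive pairs. By Cauchy–Schwarz and (15), the squared difference between any two window means is at most $C\omega\tau\mathcal F/m^2$. This proves (17).

Finally, $\min\{\omega,\sqrt\tau\}\le(\omega\tau)^{1/3}$ and $\omega\tau\le2^{2-j}m^3$. The right side of (17) is thus at most $Cm2^{-j/3}\mathcal F$. Taking square roots here and in (16), and summing over $j$, proves the lemma. ■

*Proof of Lemma 2.* For a self-adjoint $T$ with $0\le T\le I$, we use the implication
$$\langle y,z\rangle^2\le R\langle z,(I-T)z\rangle\ \text{ for all }z\quad\Longrightarrow\quad\sum_{n\ge0}\|T^ny\|^2\le R.\tag{18}$$
Indeed, $z=\sum_{n<n_0}T^ny$ satisfies $\langle z,(I-T)z\rangle\le\langle y,z\rangle$. Hence $\sum_{n<n_0}\|T^ny\|^2\le\langle y,z\rangle\le R$.

Let $x=\nu-p$ for a probability vector $\nu$. With $z_k=\pi_kf_k$, we have $|\langle x,z\rangle|\le\max f-\min f$. Lemma 3 gives
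$$\langle x,z\rangle^2\le Cm\big\langle z,[I-K+(I-E)/\tau]z\big\rangle.\tag{19}$$
Since $E\ge0$, we may apply (18) with $y=x$ and $T=\frac\tau{\tau+1}K$. As $(\frac{\tau}{\tau+1})^{4\tau}\ge e^{-4}$, this yields
$$\sum_{t<2\tau}\|K^tx\|^2\le Cm.\tag{20}$$
Next, $\tau K^{2\tau}(I-K)\le I-K^{2\tau}$, so
$$\tau K^\tau[I-K+(I-E)/\tau]K^\tau\le I-P.$$
Substituting $K^\tau z$ for $z$ in (19), and applying (18) with $y=K^\tau x$ and $T=P$, gives
$$\tau\sum_{n\ge0}\|P^nK^\tau x\|^2\le Cm.\tag{21}$$

A run that starts anywhere in the sequence consists, in order, of:

- the remainder of a round or of $E$;
- at most $2\tau$ rounds, followed by at most one $E$;
- exactly $\tau$ rounds;
- whole periods $P$.

The remainder and the single $E$ cost at most $Cm$, by (6). The two groups of rounds cost at most $C(m+\tau/m^2)\le Cm$, by (12) and (20).

Let $p+x$ be the distribution just before the group of exactly $\tau$ rounds. By (12) and (14), the subsequent period numbered $n=0,1,\ldots$ costs at most $C\tau(\|P^nK^\tau x\|^2+m^{-2})$. At most $2m^3/\tau$ periods begin within $m^3$ steps. By (21), their total cost is at most $Cm$. ■

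## 5. LOWER BOUNDS ON THE STAR AND THE LINE

We now show that the exponent is optimal. We also show that a schedule attaining it must vary in time and must depart from the optimal Perron vector.

**Theorem 2.** *In Example 1, let $N\ge3$ and let $n$ exceed a constant that depends only on $\mu$.*

*(a) On the star, every schedule has a node $k$ and a time $i\in(n,3n]$ with $\mathbb ED(\boldsymbol w_{k,i})\ge cn^{-5/3}$. If $N\le n$, the average of $\mathbb ED(\boldsymbol w_{k,i})$ over all nodes and these times is at least $cN^{-2/5}n^{-7/5}$.*

*(b) On the star, if $A_ip=p$ for all $i$, some node has $\mathbb ED(\boldsymbol w_{k,n})\ge c\min\{1/n,N/n^2\}$.*

*(c) On the line, if $A_i=A$ for all $i$, some node has $\mathbb ED(\boldsymbol w_{k,n})\ge cn^{-3/2}$.*

*Proof.* The noises of time $j$ enter $\boldsymbol w_{k,i}$ with coefficient vector $-\frac\mu j\prod_{t=j+1}^i(1-\frac\mu t)\,\nu_j^{k,i}$. For $i\ge6\mu$ and $j>i/3$, the product is at least $9^{-\mu}$. By independence,
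$$\mathbb ED(\boldsymbol w_{k,i})\ge\frac c{i^2}\Gamma_{k,i},\qquad\Gamma_{k,i}\triangleq\sum_{i/3<j\le i}\|\nu_j^{k,i}\|^2.\tag{22}$$

(a) Choose $\lfloor n/s\rfloor$ disjoint blocks of $s\ge2$ consecutive times in $(n,2n]$. Call a leaf $k$ *idle* in a block if the product of $a_{kk}(j)$ over its first $s-1$ times is at least $1/2$. In that case, $\Gamma_{k,i}\ge t/4$ when $i$ is the $t$-th time of the block and $t<s$.

Now fix any $k$ and $i\in(2n,3n]$, and a block with $d\le s^2$ idle leaves. Consider $\nu_j^{k,i}$ at the last time of the block, and follow it as $j$ decreases.

- If at least half of its mass is on idle leaves, at least $1/4$ stays there throughout the block. The block contributes at least $s/(16d)$ to $\Gamma_{k,i}$.
- Otherwise, mass at least $1/4$ visits the hub during the block. By Cauchy–Schwarz, the block contributes at least $1/(16s)$.

In both cases, the contribution is at least $1/(16s)$.

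For the first claim, take $s=\lceil n^{1/3}\rceil$. Either some block has an idle leaf, or none does. Accordingly, some $\Gamma_{k,i}$ is at least $(s-1)/4$ or at least $cn/s^2$. Both are of order $n^{1/3}$.

For the second claim, take $s=\lceil(nN)^{1/5}\rceil$. If at least half of the blocks have $d\le s^2$, the average of $\Gamma_{k,i}$ is at least $cn/s^2$. Otherwise, the idle leaves alone make it at least $cs^3/N$. Both are of order $n^{3/5}N^{-2/5}$.

(b) The matrices are doubly-stochastic, so the sum of $1-a_{kk}(j)$ over the leaves is at most one at each time $j$. Over the last $s=\lfloor\min\{n,N-1\}/2\rfloor$ times, some leaf therefore has $\sum_j(1-a_{kk}(j))\le1/2$. It retains at least half of its mass, so $\Gamma_{k,n}\ge s/4$.

(c) By continuity, we may assume that all permitted entries of $A$ are positive. Then $A$ is reversible with respect to its Perron probability vector $q$. Let $r=\lceil2\sqrt n\rceil$ and $f_y(k)=\max\{r-|k-y|,0\}$ for $y\in\mathbb Z$. We have
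$$\sum_y\sum_kq_kf_y(k)^2\ge\tfrac23r^3,\qquad\sum_y\sum_kq_ka_{k+1,k}\big(f_y(k+1)-f_y(k)\big)^2=2r\sum_kq_ka_{k+1,k}\le r.$$
Some $f_y$ therefore has a Rayleigh quotient of at most $3/(2r^2)$. The principal submatrix of $A$ on its support, which has fewer than $2r$ nodes, has Perron root $\rho\ge1-3/(2r^2)$.

Extend the corresponding probability eigenvector $\nu$ by zeros. Then $A^t\nu\ge\rho^t\nu$ entrywise, so $\|A^t\nu\|^2\ge\rho^{2t}/(2r)\ge1/(8r)$ for $t\le n$. By convexity, $\max_k\Gamma_{k,n}\ge c\sqrt n$. ■

In Example 1, (5) and the argument for (22) give $\mathbb ED(\boldsymbol w_i^c)=\Theta(1/(Ni))$. Take $N$ to be a large constant times $n^{2/3}$ in part (a), and use $D(w)\le2D(w')+(w-w')^2$. It follows that the rate in (3) cannot be improved, even on average over nodes and times. The averaged bound also holds for random schedules that are independent of the data.

Define the transient time as the first time after which $\max_k\mathbb ED(\boldsymbol w_{k,i})\le2\,\mathbb ED(\boldsymbol w_i^c)$ always holds. For Example 1, the two theorems give the following values for the best weights on the worst connected graph.

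| | Doubly-stochastic | Left-stochastic |
|---|---|---|
| Constant weights | $\Omega(N^2)$ | $\Omega(N^2)$ |
| Scheduled weights | $\Omega(N^2)$ | $\Theta(N^{3/2})$ |

Unlike the Hastings rule, our schedule requires a spanning tree and subtree weights to be computed in advance. Its constants have not been optimized, and particular graphs may admit faster rates. In the worst case over networks and noise profiles, however, $i^{-5/3}$ is exactly the rate at which diffusion can approach optimally weighted centralized processing.

## 6. REFERENCES

[1] Z. J. Towfic, J. Chen, and A. H. Sayed, "Distributed inference over regression and classification models," in *Proc. IEEE ICASSP*, 2013.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Transactions on Information Theory*, vol. 62, no. 10, 2016. Also arXiv:1302.1157.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

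[4] S. Pu, A. Olshevsky, and I. C. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," *IEEE Transactions on Automatic Control*, vol. 67, no. 11, 2022.

[5] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," *IEEE Transactions on Automatic Control*, vol. 64, no. 4, 2019.

[6] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022. Also arXiv:2206.03093.

[7] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," in *Proc. ICML*, 2026. Also arXiv:2606.09154.

[8] T. Vogels, L. He, A. Koloskova, T. Lin, S. P. Karimireddy, S. U. Stich, and M. Jaggi, "RelaySum for decentralized deep learning on heterogeneous data," in *Proc. NeurIPS*, 2021. Also arXiv:2110.04175.

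[9] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[10] O. Angel and A. E. Holroyd, "Perfect shuffling by lazy swaps," arXiv:1802.05200, 2018.

[11] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, vol. 26, no. 3, 1983.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, American Mathematical Society, 2nd edition, 2017.
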